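\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The optimal condition of banded linear systems for the Helmholtz--Hodge decomposition on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
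\maketitle

\section{Banded forms of the Helmholtz--Hodge decomposition}

A tangent vector field on $\Sph^2$ can be described by two components or by two potentials,
\begin{align}
\bs{V} & = V^\theta\bs{e}_\theta + V^\varphi\bs{e}_\varphi,\label{eq:components}\\
& = \nabla V^s + \bs{e}_r\times\nabla V^t.\label{eq:potentials}
\end{align}
The passage from Eq.~\eqref{eq:components} to Eq.~\eqref{eq:potentials} is the Helmholtz--Hodge decomposition (HHD). Molina and Slevinsky~\cite{MS} expand the components in an orthonormal basis $Z_{\ell,m}$ and the potentials in spherical harmonics $Y_{\ell,m}$. Recurrences of Swarztrauber~\cite{Swarztrauber} then give a least-squares problem for each order $m$, in which every equation involves three consecutive degrees. With $n$ denoting the largest degree of the potentials, their estimate reads as follows.

\begin{theorem}[Molina and Slevinsky~\cite{MS}]\label{theorem:MS}
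The $2$-norm condition number of this problem is at most
\begin{equation}
4e^{1+\frac{7\pi^2}{8}}(n+\tfrac52)(2+\log n)\quad\text{for } m=1,\qquad \frac{n+\frac52}{m-\frac32}\quad\text{for } m\ge2.
\end{equation}
\end{theorem}

This raises three questions. Firstly, can other equations of the same bandwidth do better? Secondly, how much is gained by widening the band? Finally, is the growth with $n$ an accident of spherical coordinates and of the basis $Z_{\ell,m}$? The last question matters because one purpose of~\cite{MS} is to dispense with the redundant third Cartesian component. If that component is kept, the conversion to orthonormal vector harmonics is both banded and isometric, see e.g.~\cite{FaVeST}.

We answer these questions for all systems of width $b$. By this we mean that every equation is an identity valid for all fields, and involves only $b+1$ consecutive degrees of the unknowns and of the data. The number of equations, their scaling, and the coupling between orders are unrestricted. The system of~\cite{MS} has width $2$.

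For the basis $Z_{\ell,m}$, the smallest possible condition number is
\begin{equation}
\left(\frac{2}{j_{3,1}}+o(1)\right)\frac nb,\qquad n/b\to\infty,
\end{equation}
where $j_{\nu,1}$ is the first positive zero of the Bessel function $J_\nu$, and $j_{3,1}=6.380\ldots$. An explicit two-term system attains this asymptotic value, so the logarithm in Theorem~\ref{theorem:MS} can be avoided. For a single order $m\to\infty$, the optimum at width $2$ is asymptotic to $n/m$. Thus the second bound in Theorem~\ref{theorem:MS} is asymptotically the best possible among all systems of its width, including the constant.

The growth itself is forced by the hairy ball theorem. Replace $\bs{e}_\theta,\bs{e}_\varphi$ by any measurable orthonormal frame, and expand each component in any orthonormal basis. We show that the condition number is still at least $cn/b$ for infinitely many $n$, with an absolute constant $c>0$. If the frame is piecewise smooth with singularities no worse than those of spherical coordinates, such a bound holds for every $n$, with $c$ depending on the frame. The same is true with $d$ components on $\Sph^d$, $d\ge2$, except when $d=3$ or $d=7$. In those two dimensions, orthonormal unknowns admit banded systems of condition number $1$.

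We know of no earlier lower bound that ranges over all banded formulations of the HHD, but the ingredients have precedents. The use of extremal polynomials to link bandwidth, condition, and decay goes back to Demko, Moss, and Smith~\cite{DMS}. That commutators detect mean oscillation is due to Coifman, Rochberg, and Weiss~\cite{CRW}. That topological obstructions survive small mean oscillation is due to Brezis and Nirenberg~\cite{BN}, and was applied to vector and line fields in~\cite{CSV}. The closest analogue of our topological bound is in the theory of Wannier functions, where a nontrivial bundle excludes well-localized orthonormal bases~\cite{MPPT} but allows redundant tight frames~\cite{Kuchment}. Those results concern periodic systems, whereas our bases and equations need have no symmetry.

\section{Spherical harmonics and banded systems}

Let $\HH$ be the Hilbert space of real square-integrable tangent fields on $\Sph^d\subset\R^{d+1}$, $d\ge2$. It is the orthogonal sum of the spaces $\HH_\ell$ of vector harmonics of degree $\ell\ge1$, see e.g.~\cite{Folland}. The space $\HH_\ell$ is spanned by the gradients of the scalar harmonics of degree $\ell$, together with the divergence-free fields whose Cartesian components are such harmonics. On $\Sph^2$, these are $\nabla Y_{\ell,m}$ and $\bs{e}_r\times\nabla Y_{\ell,m}$. We write $P_I$ for the orthogonal projection onto the degrees in $I$.

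The Cartesian components of a field in $\HH_\ell$ contain only scalar harmonics of degrees $\ell-1$, $\ell$, and $\ell+1$. In particular, the addition theorem gives
\begin{equation}\label{eq:Nikolskii}
\norm{\bs{V}}_\infty\le C_d\,k^{d/2}\norm{\bs{V}},\qquad \bs{V}\in P_{[1,k]}\HH.
\end{equation}

A \emph{frame} consists of measurable tangent fields $\bs{e}_1,\ldots,\bs{e}_d$ that are orthonormal almost everywhere. It is \emph{regular} if it is $C^1$ outside a set $\Sigma$, where $\Sigma$ is a finite union of compact $C^1$ submanifolds of dimension less than $d$, possibly with boundary, and
\begin{equation}
\abs{\nabla\bs{e}_a(x)}\le C/\dist(x,\Sigma).
\end{equation}
The frames of spherical and of stereographic coordinates are regular, and jumps along the edges of patches are allowed.

A \emph{component basis} is an orthonormal basis of $\HH$ in which every member is a scalar function times one of the $\bs{e}_a$. Every member carries a nonnegative integer \emph{label}, which plays the part of its degree and may be assigned arbitrarily.

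\begin{definition}\label{definition:system}
Let $b\ge1$ be an integer. A \emph{system of width $b$} is a finite family of fields $\bs{w}_i$ with integer windows $[k_i,k_i+b]$, such that $\bs{w}_i$ lies both in the span of the vector harmonics whose degrees are in its window and in the span of the basis members whose labels are in its window. We write $W\bs{V}=(\ip{\bs{V}}{\bs{w}_i})_i$.
\end{definition}

Expanding $\bs{w}_i$ in the two ways gives a linear equation between the harmonic coefficients of $\bs{V}$, which are the unknowns, and its coefficients in the component basis, which are the data. Every equation that is valid for all fields and is confined to one window arises in this way.

To normalize the unknowns, we fix $\alpha\ge0$ and set
\begin{equation}
\norm{\bs{V}}_{-\alpha}^2=\sum_{\ell\ge1}[\ell(\ell+1)]^{-\alpha}\norm{P_{\{\ell\}}\bs{V}}^2.
\end{equation}
For $\alpha=0$, the unknowns are coefficients in orthonormal vector harmonics. For $\alpha=1$ on $\Sph^2$, they are the coefficients of $V^s$ and $V^t$, as in~\cite{MS}. After truncation at degree $n$, the matrix of the system has the condition number
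\begin{equation}\label{eq:kappa}
\kappa=\frac{\max\norm{W\bs{V}}}{\min\norm{W\bs{V}}},\qquad \bs{V}\in P_{[1,n]}\HH,\quad \norm{\bs{V}}_{-\alpha}=1,
\end{equation}
which is infinite if the denominator vanishes. For a given component basis, $K(n,b)$ denotes the infimum of $\kappa$ over all systems of width $b$. It is nondecreasing in $n$.

The component basis of~\cite{MS} consists of $Z_{\ell,m}\bs{e}_\theta$ and $Z_{\ell,m}\bs{e}_\varphi$, with label $\ell\ge\abs{\abs{m}-1}$. Here $Z_{\ell,m}$ is obtained from the real harmonic $Y_{\ell,m}$ by replacing the normalized Legendre function $\tilde P_\ell^{\abs{m}}$ by $\tilde P_\ell^{\abs{\abs{m}-1}}$. Their system for $m\ne0$ corresponds to the fields $\sin\theta\,Y_{\ell,m}\bs{e}_\theta$ and $\sin\theta\,Y_{\ell,m}\bs{e}_\varphi$, with window $[\ell-1,\ell+1]$. For this basis and $1\le m\le n$, we define $K_m(n,b)$ in the same way as $K(n,b)$, with Eq.~\eqref{eq:kappa} restricted to fields of orders $\pm m$.

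\section{A two-term algorithm for the HHD}\label{section:algorithm}

In this section we use the basis $Z_{\ell,m}$ on $\Sph^2$. For $m=0$, its members are already vector harmonics, and the system matrix may be taken to be the identity. Let $m\ge1$ and $x=\cos\theta$.

\begin{enumerate}
\item We begin by splitting the problem into scalar ones. With the unit fields $\bs{t}_\pm=\cos(m\varphi)\bs{e}_\theta\pm\sin(m\varphi)\bs{e}_\varphi$, every function $f(\theta)$ satisfies
\begin{equation}\label{eq:helical}
\nabla(f\cos m\varphi)\pm\bs{e}_r\times\nabla(f\sin m\varphi)=(\partial_\theta f\mp mf\csc\theta)\,\bs{t}_\pm.
\end{equation}
The fields of orders $\pm m$ form four orthogonal subspaces, consisting of functions of $\theta$ times $\bs{t}_+$, $\bs{t}_-$, $\bs{e}_r\times\bs{t}_+$, or $\bs{e}_r\times\bs{t}_-$. They are related by rotation in the tangent plane and by $x\mapsto-x$, so it suffices to treat the first.

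If $f=(1-x^2)^{m/2}p(x)$, then
\begin{equation}
\partial_\theta f-mf\csc\theta=-(1-x^2)^{\frac{m-1}{2}}(1-x)\left[mp+(1+x)p'\right].
\end{equation}
The bracket has the same degree as the polynomial $p$, and vector harmonics of different degrees are orthogonal. In terms of orthonormal Jacobi polynomials, the subspace therefore has the two orthonormal bases
\begin{align}
\bs{F}_\ell & = (1-x)^{\frac{m+1}{2}}(1+x)^{\frac{m-1}{2}}p_{\ell-m}^{(m+1,m-1)}(x)\frac{\bs{t}_+}{\sqrt{2\pi}}, && \ell\ge m,\\
\bs{G}_j & = (1-x^2)^{\frac{m-1}{2}}p_{j-m+1}^{(m-1,m-1)}(x)\frac{\bs{t}_+}{\sqrt{2\pi}}, && j\ge m-1,
\end{align}
where $\bs{F}_\ell\in\HH_\ell$ and $\bs{G}_j$ is a combination of basis members of label $j$. The $\bs{F}_\ell$ are real forms of the familiar spin-weighted or mixed vector harmonics, see e.g.~\cite{JB}.

\item The two bases are connected by a semiseparable matrix, as is usual for neighbouring Jacobi families (compare~\cite{Slevinsky}):
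\begin{equation}\label{eq:connection}
\bs{F}_\ell=\beta_\ell\bs{G}_\ell+g_\ell\sum_{j=m-1}^{\ell-1}\eta_j\bs{G}_j,\qquad \beta_\ell=-\sqrt{\frac{\ell(\ell-m+1)}{(\ell+1)(\ell+m)}},
\end{equation}
where
\begin{equation}
g_\ell=\sqrt{\frac{(2\ell+1)(\ell-m)!}{\ell(\ell+1)(\ell+m)!}},\qquad \eta_j=m\sqrt{\frac{(2j+1)(j+m-1)!}{(j-m+1)!}}.
\end{equation}
Indeed, $\ip{\bs{F}_\ell}{\bs{G}_j}$ vanishes for $j>\ell$ by degree, and is a ratio of leading coefficients for $j=\ell$. For $j<\ell$, orthogonality allows the polynomial in $\bs{G}_j$ to be replaced by its value at $x=1$. The formula then follows from the standard norms and endpoint values~\cite{Szego} and from
\begin{equation}
\int_{-1}^1P_{\ell-m}^{(m+1,m-1)}(x)(1-x)^m(1+x)^{m-1}\ud x=\frac{4^m\,m!\,(\ell-1)!}{(\ell+m)!},
\end{equation}
which is Rodrigues' formula integrated by parts $\ell-m$ times.

\item By Eq.~\eqref{eq:connection}, the field $\bs{F}_\ell-(g_\ell/g_{\ell-b})\bs{F}_{\ell-b}$ involves only labels in $[\ell-b,\ell]$ when $\ell\ge m+b$. When $\ell<m+b$, the field $\bs{F}_\ell$ itself fits the window $[m-1,m-1+b]$. Set
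\begin{equation}
y_\ell=\frac{\ip{\bs{V}}{\bs{F}_\ell}}{[\ell(\ell+1)]^{\alpha/2}},\qquad \gamma_\ell=\frac{g_\ell}{[\ell(\ell+1)]^{\alpha/2}},\qquad \rho_\ell=\frac{\gamma_\ell}{\gamma_{\ell-b}},
\end{equation}
with $\rho_\ell=0$ for $\ell<m+b$. Dividing the fields above by $[\ell(\ell+1)]^{\alpha/2}$ gives a system $(\bs{w}_\ell)$ of width $b$, whose equations are
\begin{equation}\label{eq:twoterm}
y_\ell-\rho_\ell y_{\ell-b}=\ip{\bs{V}}{\bs{w}_\ell}.
\end{equation}
\end{enumerate}

The \emph{square system} consists of Eq.~\eqref{eq:twoterm} for $m\le\ell\le n$. The \emph{extended system} consists of Eq.~\eqref{eq:twoterm} for $m\le\ell\le n+b$, with $y_\ell=0$ for $\ell>n$. For $b=1$, both sides are bidiagonal, and either version gives the complete HHD in $\OO(n^2)$ operations.

\section{On the optimal condition of banded systems for the HHD}

The sequence $\gamma$ governs both the upper and the lower bounds for the basis $Z_{\ell,m}$. For $\ell>m$,
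\begin{equation}\label{eq:ratio}
\log\frac{\gamma_{\ell-1}}{\gamma_\ell}=\artanh\frac m\ell+(1+\alpha)\artanh\frac1\ell-\artanh\frac1{2\ell}.
\end{equation}
Hence $0\le\rho_\ell\le e^{-b\artanh(m/n)}$ for $\ell\le n$. The square system differs from the identity by a weighted shift, so all its singular values $\sigma$ satisfy
\begin{equation}\label{eq:square}
\abs{\sigma-1}\le e^{-b\artanh(m/n)}.
\end{equation}
In the other direction, Eq.~\eqref{eq:connection} gives $\bs{G}_{m-1}=\eta_{m-1}\sum_{\ell\ge m}g_\ell\bs{F}_\ell$. This field has label $m-1$. Therefore every system, however it is constructed, satisfies
\begin{equation}\label{eq:annihilate}
\sum_{\ell\ge m}g_\ell\ip{\bs{F}_\ell}{\bs{w}_i}=0\qquad\text{whenever } k_i\ge m.
\end{equation}
This constraint determines the optimum, as we prove in Appendix~\ref{appendix:sharp}.

\begin{theorem}\label{theorem:sharp}
Fix $\alpha\ge0$, and take the component basis formed from $Z_{\ell,m}$ on $\Sph^2$.
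\begin{enumerate}
\item For all $1\le m\le n$ and $b\ge1$,
\begin{equation}\label{eq:coth}
K_m(n,b)\le\coth\left(\frac b2\artanh\frac mn\right),
\end{equation}
where the right-hand side is $1$ if $m=n$. The ratio of the two sides tends to $1$ as $m\to\infty$, uniformly in $n$ and $b$.
\item For fixed $m\ge1$, as $n/b\to\infty$,
\begin{equation}
K_m(n,b)\sim\frac{2n}{b\,j_{m+\alpha+1,1}}.
\end{equation}
\item For all $n$ and $b$, $K(n,b)\le2+2n/b$. As $n/b\to\infty$,
\begin{equation}
K(n,b)\sim\frac{2n}{b\,j_{\alpha+2,1}}.
\end{equation}
\end{enumerate}
The square system gives the upper bound in part 1, and the extended systems give those in parts 2 and 3.
\end{theorem}

For $b=2$, the right-hand side of Eq.~\eqref{eq:coth} is exactly $n/m$. With the width and the unknowns of~\cite{MS}, the optimum for all orders together is asymptotic to $n/j_{3,1}\approx0.157\,n$.

For a general component basis there is no formula like Eq.~\eqref{eq:annihilate}. We argue instead that a well-conditioned banded system forces labels to be close to degrees. Smoothing a field then nearly commutes with taking its components, so the frame has small mean oscillation on small caps. Its local averages would comb the sphere. The details are in Appendix~\ref{appendix:topology}.

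\begin{theorem}\label{theorem:topology}
Let $d\ge2$, $d\notin\{3,7\}$, and $\alpha\ge0$.
\begin{enumerate}
\item For every regular frame on $\Sph^d$, there is $c>0$, depending only on the frame and on $\alpha$, such that every component basis for this frame satisfies
\begin{equation}
K(n,b)\ge c\,\frac nb\qquad\text{for all } n,b\ge1.
\end{equation}
\item There is $c_0>0$, depending only on $d$ and $\alpha$, with the following property. For every measurable frame and every component basis for it, there are infinitely many $n$ such that $K(n,b)\ge c_0n/b$ for all $b\ge1$.
\end{enumerate}
\end{theorem}

The examples in Appendix~\ref{appendix:examples} show that the rate and the exceptional dimensions are both correct.

\begin{theorem}\label{theorem:examples}
Let $\alpha=0$, and expand each component in ordinary spherical harmonics, labelled by their degrees.
\begin{enumerate}
\item For every $d\ge2$, the stereographic frame satisfies $K(n,b)\le C_d(1+n/b)$ for all $n\ge1$ and $b\ge6$.
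\item For $d\in\{3,7\}$, there is a smooth frame with $K(n,4)=1$ for all $n\ge1$.
\end{enumerate}
\end{theorem}

\appendix

\section{Proof of Theorem~\ref{theorem:sharp}}\label{appendix:sharp}

For the lower bounds, take any system of width $b$ with finite condition number on the orders $\pm m$. Restriction to the span of $\bs{F}_m,\ldots,\bs{F}_n$ does not increase the condition number, and leaves the matrix
\begin{equation}
M_{i,\ell}=[\ell(\ell+1)]^{\alpha/2}\ip{\bs{F}_\ell}{\bs{w}_i},\qquad m\le\ell\le n.
\end{equation}
We scale it so that $\norm{M}=1$, and write $\sigma$ for its smallest singular value.

For each multiple $k$ of $b$, we call the rows with $k\le k_i<k+b$ \emph{group $k$}. They involve only the columns in $J_k=[k,k+2b-1]$, and every column belongs to two of the intervals $J_k$. If $J_k\subset[m,n]$, then the rows of group $k$ annihilate $\gamma$, by Eq.~\eqref{eq:annihilate}. Define
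\begin{equation}
M(z)=\left(M_{i,\ell}z^{\ell-k_i}\right),\qquad M_p=\left(M_{i,\ell}(\ell-k_i)^p\right),\quad p=1,2.
\end{equation}
The matrix $M(z)$ is a polynomial of degree at most $b$. For $\abs z=1$, it differs from $M$ by unitary diagonal factors, and so has the same singular values.

We use two classical inequalities~\cite{BE}. Bernstein's states that $\norm{Q'}_\infty\le b\norm{Q}_\infty$ for a trigonometric polynomial of degree at most $b$. Chebyshev's states that $\abs{Q(\cosh t)}\le\cosh(bt)\max_{[-1,1]}\abs Q$ for a real algebraic polynomial of degree at most $b$.

\begin{lemma}\label{lemma:Bernstein}
We have $\norm{M_1}\le b$, and every real vector $u$ satisfies
\begin{equation}
\norm{M_1u}^2\le\frac{b^2}{4}\norm u^2+b^2\norm{Mu}\norm u.
\end{equation}
\end{lemma}
\begin{proof}
Bernstein's inequality for the functions $\ip{M(e^{\mathrm{i}\omega})u}{v}$ gives $\norm{M_p}\le b^p$. The trigonometric polynomial $Q(\omega)=\norm{M(e^{\mathrm{i}\omega})u}^2$ has degree at most $b$ and takes values in $[0,\norm u^2]$. Applying the inequality twice to $Q-\frac12\norm u^2$, we obtain
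\begin{equation*}
2\norm{M_1u}^2-2\ip{Mu}{M_2u}=Q''(0)\le\frac{b^2}{2}\norm u^2.\qedhere
\end{equation*}
\end{proof}

\begin{lemma}\label{lemma:Chebyshev}
Let $h>0$ and $q=e^{-h/b}$. Every real unit vector $y$ satisfies
\begin{equation}
\sigma^2\le\tanh^2(h/2)+\norm{M(q)y}\norm{M(1/q)y}.
\end{equation}
\end{lemma}
\begin{proof}
Since $M^\top M$ is symmetric and vanishes for $\abs{\ell-\ell'}>b$,
\begin{equation}
(M(z)y)^\top M(1/z)y=\sum_{\ell,\ell'}(M^\top M)_{\ell,\ell'}\,y_\ell y_{\ell'}z^{\ell-\ell'}=Q\left(\frac{z+z^{-1}}{2}\right)
\end{equation}
for a real polynomial $Q$ of degree at most $b$. Taking $\abs z=1$ shows that $\sigma^2\le Q\le1$ on $[-1,1]$. By Chebyshev's inequality,
\begin{equation}
\frac{1+\sigma^2}{2}-Q(\cosh(h/b))\le\frac{1-\sigma^2}{2}\cosh h.
\end{equation}
Hence $\sigma^2\le\tanh^2(h/2)+\abs{Q(\cosh(h/b))}$, and the Cauchy--Schwarz inequality at $z=q$ completes the proof.
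\end{proof}

\begin{lemma}\label{lemma:Bessel}
Let $\mu\ge\frac32$ and $\nu=\mu+\frac12$. Suppose that $\psi\in H^1(\delta,1)$ for every $\delta>0$, that $\psi(1)=0$, and that $\psi(t)^2=\OO(t)$. Then
\begin{equation}
E(\psi):=\int_0^1\left(\psi'+\frac\mu t\psi\right)^2\ud t\ge j_{\nu,1}^2\int_0^1\psi^2\ud t.
\end{equation}
The constant is the best possible even for $\psi\in C_c^\infty(0,1)$.
\end{lemma}
\begin{proof}
Integration by parts gives
\begin{equation}
\int_\delta^1\left(\psi'+\frac\mu t\psi\right)^2\ud t=\int_\delta^1\left(\psi'^2+\frac{\nu^2-\frac14}{t^2}\psi^2\right)\ud t-\mu\frac{\psi(\delta)^2}{\delta}.
\end{equation}
The last term is bounded. If $E(\psi)$ is finite, it follows that $\psi\in H_0^1(0,1)$, and then the last term tends to zero with $\delta$. What remains is the quadratic form of Bessel's operator on $H^1_0(0,1)$. Its lowest eigenvalue is $j_{\nu,1}^2$, with eigenfunction $\sqrt t\,J_\nu(j_{\nu,1}t)$. By Hardy's inequality the form is continuous on $H_0^1(0,1)$, in which $C_c^\infty(0,1)$ is dense.
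\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:sharp}]
\emph{Part 1.} The upper bound is Eq.~\eqref{eq:square}. For the lower bound, consider a sequence of triples $(m,n,b)$ with $m\to\infty$, and set $h=b\artanh(m/n)$. If $h\to\infty$, then $\coth(h/2)\to1$ and there is nothing to prove. By passing to subsequences, we may therefore assume that $h\le h_0$. Then
\begin{equation}
m/n\le\tanh h_0<1,\qquad b/n\le h/m\to0.
\end{equation}
In this part, $C$ and the implied constants depend only on $h_0$ and $\alpha$.

Fix a small $\delta>0$ and a nonzero real $\psi\in C_c^\infty(1-\delta,1)$. Put $y_\ell=\psi(\ell/n)$, so that $\norm y^2\sim n\int\psi^2$. For large $m$, every $J_k$ that meets the support of $y$ lies in $[(1-2\delta)n,n]\subset(m,n]$. On this interval, Eq.~\eqref{eq:ratio} gives
\begin{equation}
\log(\gamma_{\ell-1}/\gamma_\ell)=(h/b)(1+\OO(\delta)).
\end{equation}
With $q=e^{-h/b}$, it follows that $\gamma_\ell/\gamma_k=q^{\ell-k}+\OO(\delta h)$ on $J_k$. Also $\abs{y_\ell-y_k}\le2\norm{\psi'}_\infty h/m$ there. Thus
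\begin{align}
\abs{q^{\ell-k}y_\ell-y_k\gamma_\ell/\gamma_k} & \le C\delta h\abs{y_\ell}+2\norm{\psi'}_\infty h/m,\\
\abs{q^{k-\ell}y_\ell-y_k\gamma_\ell/\gamma_k} & \le Ch\abs{y_\ell}+2\norm{\psi'}_\infty h/m.
\end{align}
The rows of group $k$ annihilate $\gamma$ and form a matrix of norm at most $1$, and the remaining row factors $q^{\pm(k-k_i)}$ are at most $e^{h_0}$. Summing squares over the groups gives, for large $m$,
\begin{equation}
\norm{M(q)y}\le C\delta h\norm y,\qquad\norm{M(1/q)y}\le Ch\norm y.
\end{equation}
By Lemma~\ref{lemma:Chebyshev}, $\sigma^2\le(1+C\delta)\tanh^2(h/2)$. The estimates are uniform over all systems, and $\delta$ is arbitrary.

\emph{Part 2, lower bound.} Now $m$ is fixed. Set $h=b/n\to0$, $\mu=m+\alpha+\frac12$, and $\nu=\mu+\frac12$. By Eq.~\eqref{eq:ratio},
\begin{equation}\label{eq:fixedratio}
\log(\gamma_{\ell-1}/\gamma_\ell)=\mu/\ell+\OO(\ell^{-3}).
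\end{equation}
For a nonzero real $\psi\in C_c^\infty(0,1)$, put
\begin{equation}
y_\ell=\psi(\ell/n),\qquad u_\ell=\psi'(\ell/n)+\frac{\mu n}{\ell}\psi(\ell/n).
\end{equation}
For small $h$, every $J_k$ on which $y$ or $u$ is nonzero lies in $[m,n]$, and $k$ is comparable to $n$. Write $\hat\gamma_\ell=\gamma_\ell/\gamma_k$. On such an interval, Eq.~\eqref{eq:fixedratio} and Taylor's formula give
\begin{align}
\hat\gamma_\ell & = 1-\mu(\ell-k)/k+\OO(h^2),\\
y_\ell & = \left[y_k+u_k(\ell-k)/n\right]\hat\gamma_\ell+\OO(h^2),\\
u_\ell & = u_k\hat\gamma_\ell+\OO(h),
\end{align}
with constants depending only on $m$, $\alpha$, and $\psi$. The rows of group $k$ annihilate $\hat\gamma$. They therefore map $((\ell-k)\hat\gamma_\ell)_\ell$ to the corresponding entries of $M_1\hat\gamma$. Summing squares over the groups and using $\norm{M_1}\le b$, we find
\begin{equation}
\norm{Mu}=\OO(h\sqrt n),\qquad\norm{My-n^{-1}M_1u}=\OO(h^2\sqrt n).
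\end{equation}
Lemma~\ref{lemma:Bernstein} now gives $\norm{My}^2\le\frac14h^2\norm u^2+\OO(h^3n)$. By the convergence of Riemann sums,
\begin{equation}
\sigma^2\le\frac{h^2}{4}\left(\frac{E(\psi)}{\int_0^1\psi^2\ud t}+o(1)\right),
\end{equation}
uniformly over all systems. Optimizing $\psi$ by Lemma~\ref{lemma:Bessel} yields $\liminf hK_m(n,b)\ge2/j_{\nu,1}$.

\emph{Part 2, upper bound.} Let $B$ be the matrix of the extended system. Since $0\le\rho_\ell\le1$, we have $\norm B\le2$. We must show that its smallest singular value is at least $(j_{\nu,1}-o(1))h$.

The matrix is a direct sum over the residue classes of $\ell$ modulo $b$. Consider a sequence of real vectors $y$, each supported on one class, such that
\begin{equation}
h\to0,\qquad h\norm y^2=1,\qquad h^{-1}\norm{By}^2\to E_0<\infty.
\end{equation}
It suffices to prove that $E_0\ge j_{\nu,1}^2$. Write $t_\ell=\ell/n$ for $\ell$ in the class, and extend $y$ by zero for $\ell>n$. Forward substitution and the Cauchy--Schwarz inequality give
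\begin{equation}\label{eq:pointwise}
y_\ell^2\le(\ell/b+1)\norm{By}^2\le C(t_\ell+h).
\end{equation}
For fixed $\delta>0$ and $\delta\le t_\ell\le3$, Eq.~\eqref{eq:fixedratio} gives
\begin{equation}\label{eq:difference}
\frac{y_\ell-\rho_\ell y_{\ell-b}}{h}=\frac{y_\ell-y_{\ell-b}}{h}+\left(\frac{\mu}{t_\ell}+\OO(h)\right)y_{\ell-b}.
\end{equation}
Hence the piecewise linear interpolants of the points $(t_\ell,y_\ell)$ are bounded in $H^1(\delta,2)$ for every $\delta>0$. A subsequence converges, weakly in each of these spaces and locally uniformly on $(0,2]$, to a function $\psi$ that vanishes on $[1,2]$. By Eq.~\eqref{eq:pointwise}, $\psi(t)^2\le Ct$ and no mass is lost at $t=0$, so $\int_0^1\psi^2\ud t=1$. By Eq.~\eqref{eq:difference} and weak lower semicontinuity, $E(\psi)\le E_0$. Lemma~\ref{lemma:Bessel} gives $E_0\ge j_{\nu,1}^2$.

\emph{Part 3.} The lower bound follows from $K\ge K_1$. For the upper bound, take the direct sum of the extended systems for $1\le m\le n$ and the identity for $m=0$. Its norm is at most $2$. Adding rows cannot decrease the smallest singular value, so Eq.~\eqref{eq:square} bounds that of order $m$ below by $1-e^{-mh}$, where $h=b/n$. This gives $K\le2/(1-e^{-h})\le2+2/h$.

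Fix an integer $m_0>j_{\alpha+2,1}$. For small $h$ and all $m\ge m_0$, we have $1-e^{-mh}\ge j_{\alpha+2,1}h$. The finitely many orders $1\le m<m_0$ are covered by the proof of part 2, because $j_{\nu,1}$ increases with $\nu$.
\end{proof}

\section{Proof of Theorem~\ref{theorem:topology}}\label{appendix:topology}

Let $\Lambda$ be the self-adjoint operator that multiplies each vector harmonic by its degree, and let $L$ be the one that multiplies each member of the component basis by its label. We compare them through
\begin{equation}
D_r=e^{-r\Lambda}-e^{-rL},\qquad r>0.
\end{equation}
This operator is self-adjoint, and $\norm{D_r}\le1$. We also set
\begin{equation}
\tau(n)=\inf_{b\ge1}\,bK(n,b),
\end{equation}
which is nondecreasing and at least $1$. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $d$ and $\alpha$.

\begin{lemma}\label{lemma:commutator}
Let $W$ be a system of width $b$, and let $N=\diag(k_i)$. Let $f$ be a bounded function with Lipschitz constant $\lambda$ on an interval that contains all the windows. Then, for both $X=\Lambda$ and $X=L$,
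\begin{equation}
\norm{Wf(X)-f(N)W}\le3b\lambda\norm W.
\end{equation}
\end{lemma}
\begin{proof}
Group the rows as in Appendix~\ref{appendix:sharp}. Every window in group $k$ contains $k+b-1$, and the union $I_k$ of these windows lies within distance $b$ of that point. Let $E_k$ be the spectral projection of $X$ onto $I_k$. By Definition~\ref{definition:system}, the rows of the group depend only on $E_k\bs{V}$. Subtracting the constant $f(k+b-1)$ from $f$, we see that their contribution to $(Wf(X)-f(N)W)\bs{V}$ has norm at most $2b\lambda\norm W\norm{E_k\bs{V}}$. Finally, $\sum_k\norm{E_k\bs{V}}^2\le2\norm{\bs{V}}^2$.
\end{proof}

\begin{lemma}\label{lemma:octaves}
Let $k_-\le k_+$ be powers of two, with $k_+=\infty$ allowed. Suppose that $\tau(8k)<\varepsilon k$ for every power of two $k$ in $[k_-,k_+]$. Then
\begin{equation}
\norm{D_rP_{[k_-,2k_+]}}\le C\varepsilon\qquad\text{for all } r>0.
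\end{equation}
\end{lemma}
\begin{proof}
We may assume that $\varepsilon\le\frac14$. For each $k$, choose a system $W$ whose width $b$ and condition number $\kappa$ at degree $8k$ satisfy $b\kappa<\varepsilon k$. In particular, $b<k/4$. Let $J=[k/4,8k]$. The ratio $\norm{\bs{V}}_{-\alpha}/\norm{\bs{V}}$ varies by a factor of at most $32^\alpha$ on $P_J\HH$. After scaling $W$,
\begin{equation}
\norm{\bs{V}}\le\norm{W\bs{V}}\le32^\alpha\kappa\norm{\bs{V}},\qquad\bs{V}\in P_J\HH.
\end{equation}
Let $W_0$ consist of the rows whose windows meet $[k/2,4k]$. These windows lie in $J$. Thus $W_0=W_0P_J$, and $\norm{W_0}\le32^\alpha\kappa$ on all of $\HH$.

Choose a function $0\le\phi\le1$ with Lipschitz constant $2/k$ that equals $1$ on $[k,2k]$ and vanishes outside $[k/2,4k]$. Then $W\phi(\Lambda)$ involves only the rows of $W_0$. For every $\bs{U}\in\HH$, Lemma~\ref{lemma:commutator} gives
\begin{equation}
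\norm{P_{[k,2k]}\bs{U}}\le\norm{\phi(\Lambda)\bs{U}}\le\norm{W_0\phi(\Lambda)P_J\bs{U}}\le\norm{W_0\bs{U}}+C\varepsilon\norm{P_J\bs{U}}.
\end{equation}
The function $e^{-rt}$ has Lipschitz constant $re^{-rk/4}$ on $J$. Applying Lemma~\ref{lemma:commutator} to $\Lambda$ and to $L$ and subtracting, we get $\norm{W_0D_r}\le C\varepsilon rke^{-rk/4}$. With $\bs{U}=D_r\bs{V}$, therefore,
\begin{equation}
\norm{P_{[k,2k]}D_r\bs{V}}\le C\varepsilon\left(rke^{-rk/4}\norm{\bs{V}}+\norm{P_{[k/4,8k]}D_r\bs{V}}\right).
\end{equation}
Square this and sum over the powers of two. The sum of $(rk)^2e^{-rk/2}$ is bounded independently of $r$, and each degree lies in at most six of the intervals $[k/4,8k]$. Hence $\norm{P_{[k_-,2k_+]}D_r}\le C\varepsilon$, and the claim follows on taking adjoints.
\end{proof}

We encode the frame in the symmetric $(d+1)\times(d+1)$ matrix field
\begin{equation}
T(x)=\sum_{a=1}^da\,\bs{e}_a(x)\bs{e}_a(x)^\top.
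\end{equation}
Almost everywhere, its eigenvalues are $0,1,\ldots,d$, and $T(x)x=0$. Multiplication by $T$ is diagonal in the component basis, so it commutes with $e^{-rL}$. Let $\Pi(x)=I-xx^\top$, and write $\Omega(x,r)=\{y\in\Sph^d:\abs{y-x}<r\}$ for the cap of radius $r$.

\begin{lemma}\label{lemma:oscillation}
Let $d\notin\{3,7\}$ and $0<r\le1/(8d)$. There is a cap $\Omega$ of radius $r$ such that
\begin{equation}
\frac{1}{\abs\Omega^2}\int_\Omega\int_\Omega\norm{T(x)-T(y)}_F^2\ud x\ud y\ge\frac18.
\end{equation}
\end{lemma}
\begin{proof}
We use the averaging argument of~\cite{BN,CSV}. The mean $\bar T(x)$ of $T$ over $\Omega(x,r)$ is continuous in $x$. The double average is twice the variance of $T$ on the cap. If the claim fails, then for every $x$ there is $y\in\Omega(x,r)$ at which the frame is orthonormal and $\norm{\bar T(x)-T(y)}<\frac14$. Since $\abs{T(y)x}=\abs{T(y)(x-y)}\le dr$,
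\begin{equation}
\norm{\Pi(x)\bar T(x)\Pi(x)-T(y)}<\tfrac14+2dr\le\tfrac12.
\end{equation}
By Weyl's inequality, the continuous symmetric matrix $\Pi\bar T\Pi$ has exactly one eigenvalue in each interval $(a-\frac12,a+\frac12)$, $a=0,\ldots,d$. The first is $0$, with eigenvector $x$. The others define $d$ continuous orthogonal tangent line fields. These can be oriented because $\Sph^d$ is simply connected, so $\Sph^d$ has a continuous frame. For $d=2$, this contradicts the hairy ball theorem. In general, it contradicts the theorem of Bott, Milnor, and Kervaire~\cite{BM,Kervaire} that such a frame exists only for $d\in\{1,3,7\}$.
\end{proof}

Let $\bs{u}_1,\ldots,\bs{u}_{d+1}$ be the standard basis of $\R^{d+1}$.

\begin{lemma}\label{lemma:test}
Let $d\notin\{3,7\}$. There are $c_1,r_1>0$, depending only on $d$, with the following property. For every $0<r\le r_1$, there is a cap $\Omega$ of radius $r$ such that one of the fields
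\begin{equation}\label{eq:testfield}
\bs{U}=\abs\Omega^{-1/2}\mathbf{1}_\Omega\,T^p\bs{u}_i,\qquad p\in\{1,2\},\quad1\le i\le d+1,
\end{equation}
satisfies $\norm{D_r\bs{U}}\ge c_1$.
\end{lemma}
\begin{proof}
Let $A$ act on each Cartesian component by multiplying the scalar harmonics of degree $\ell$ by $e^{-r\ell}$. It has norm $1$, and its kernel is the positive Poisson kernel
\begin{equation}
A(x,y)=\frac{1-e^{-2r}}{\abs{\Sph^d}\,\abs{e^{-r}x-y}^{d+1}}.
\end{equation}
For $r\le1$ and $\abs{x-y}\le2r$, we have $A(x,y)\ge cr^{-d}$.

If $\bs{V}\in\HH_\ell$, then $(A-e^{-r\ell})\bs{V}$ has norm at most $r\norm{\bs{V}}$ and Cartesian degrees in $[\ell-1,\ell+1]$. Splitting the degrees into classes modulo $3$ gives
\begin{equation}\label{eq:Poisson}
\norm{(A-e^{-r\Lambda})\bs{V}}\le\sqrt3\,r\norm{\bs{V}},\qquad\bs{V}\in\HH.
\end{equation}

Take $\Omega$ from Lemma~\ref{lemma:oscillation}, and set $\chi=\abs\Omega^{-1/2}\mathbf{1}_\Omega$ and $\bs{v}_i=\chi\Pi\bs{u}_i\in\HH$. For an operator $X$, define
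\begin{equation}
\Gamma(X)=\sum_{i=1}^{d+1}\left(\ip{X\bs{v}_i}{T^2\bs{v}_i}-\ip{XT\bs{v}_i}{T\bs{v}_i}\right).
\end{equation}
Since $T$ commutes with $e^{-rL}$, we have $\Gamma(e^{-rL})=0$. On the other hand, $\tr T^2$ is constant, so
\begin{align}
\Gamma(A) & = \iint A(x,y)\chi(x)\chi(y)\left[\tr\left(T(x)^2\Pi(y)\right)-\tr\left(T(x)T(y)\right)\right]\ud x\ud y,\\
& = \iint A(x,y)\chi(x)\chi(y)\left[\tfrac12\norm{T(x)-T(y)}_F^2-\abs{T(x)(y-x)}^2\right]\ud x\ud y,\\
& \ge c-4d^2r^2.
\end{align}
In the last step, we used Lemma~\ref{lemma:oscillation}, the lower bound on the kernel, and $\ip{A\chi}{\chi}\le1$. By Eq.~\eqref{eq:Poisson}, $\Gamma(D_r)\ge c-Cr$. Since $D_r$ is self-adjoint,
\begin{equation}
\Gamma(D_r)\le\sum_{i=1}^{d+1}\left(\norm{D_rT^2\bs{v}_i}+d\norm{D_rT\bs{v}_i}\right).
\end{equation}
The fields $T^p\bs{v}_i$ are those in Eq.~\eqref{eq:testfield}, so the claim follows for small $r$.
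\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:topology}]
The field $\bs{U}$ from Lemma~\ref{lemma:test} satisfies $\norm{\bs{U}}\le d^2$ and $\norm{\bs{U}}_{L^1}\le Cr^{d/2}$. By Eq.~\eqref{eq:Nikolskii} and duality, $\norm{P_{[1,k]}\bs{U}}\le C(rk)^{d/2}$. Under the hypothesis of Lemma~\ref{lemma:octaves}, splitting $\bs{U}$ into low, middle, and high degrees gives
\begin{equation}\label{eq:main}
c_1\le C(rk_-)^{d/2}+C\varepsilon+\norm{P_{(2k_+,\infty)}\bs{U}},\qquad0<r\le r_1,
\end{equation}
where the last term is absent if $k_+=\infty$.

\emph{Part 1.} Constants may now depend on the regular frame, but not on the basis. For $0<\delta\le1$, let $\bs{U}_\delta=\xi\bs{U}$, where $0\le\xi\le1$ has Lipschitz constant $1/(\delta r)$, vanishes within distance $\delta r$ of $\Sigma\cup\partial\Omega$, and equals $1$ beyond distance $2\delta r$. The part of $\Omega$ on which $\xi\ne1$ has measure at most $C\delta r^d$. Moreover, $\abs{\nabla T}\le C/(\delta r)$ wherever $\xi\ne0$. Therefore
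\begin{equation}
\norm{\bs{U}-\bs{U}_\delta}\le C\sqrt\delta,\qquad\norm{\nabla\bs{U}_\delta}\le\frac{C}{\delta r},
\end{equation}
where the gradient acts on Cartesian components. For an integer $k$, vector harmonics of degree greater than $k$ have Cartesian degrees at least $k$. Thus $\norm{P_{(k,\infty)}\bs{U}_\delta}\le\norm{\nabla\bs{U}_\delta}/k$. Choosing $\delta=(rk)^{-2/3}$ gives
\begin{equation}\label{eq:tail}
\norm{P_{(k,\infty)}\bs{U}}\le C(rk)^{-1/3},\qquad rk\ge1.
\end{equation}

Let $R$ be a large power of two. Given a large $n$ with $\tau(n)<\infty$, let $k_+$ be the largest power of two with $8k_+\le n$, and set
\begin{equation}
k_-=k_+/R^2,\qquad r=R/k_+,\qquad\varepsilon=2\tau(n)/k_-.
\end{equation}
The hypothesis of Lemma~\ref{lemma:octaves} holds because $\tau$ is nondecreasing. By Eqs.~\eqref{eq:main} and~\eqref{eq:tail},
\begin{equation}
c_1\le CR^{-d/2}+CR^2\frac{\tau(n)}{n}+CR^{-1/3}.
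\end{equation}
Fix $R$ so that the first and last terms add up to at most $c_1/2$. Then $\tau(n)\ge cn$ for all $n$ beyond a threshold that does not depend on the basis. Since $\tau\ge1$, a smaller $c$ serves for all $n$.

\emph{Part 2.} Suppose that $\limsup\tau(n)/n<\varepsilon/8$. Then the hypothesis of Lemma~\ref{lemma:octaves} holds for some $k_-$, with $k_+=\infty$. Letting $r\to0$ in Eq.~\eqref{eq:main} gives $\varepsilon\ge c_1/C$, where $C$ depends only on $d$ and $\alpha$. Hence $\limsup\tau(n)/n\ge c_1/(8C)$, and we may take $c_0=c_1/(16C)$.
\end{proof}

\section{Proof of Theorem~\ref{theorem:examples}}\label{appendix:examples}

Let $Y$ run through an orthonormal basis of scalar harmonics, and let $\ell$ denote its degree. The product of $Y$ with a polynomial of degree $p$ contains only scalar harmonics of degrees in $[\ell-p,\ell+p]$. The product of $Y$ with a polynomial tangent field of degree $p$ therefore lies in $P_{[\ell-p-1,\ell+p+1]}\HH$.

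\begin{proof}[Proof of Theorem~\ref{theorem:examples}]
\emph{Part 1.} Write $t=x_{d+1}=\cos\theta$. The stereographic frame is
\begin{equation}
\bs{e}_a(x)=\bs{u}_a+\frac{x_a}{1-t}(\bs{u}_{d+1}-x),\qquad1\le a\le d.
\end{equation}
It is the image of $\bs{u}_1,\ldots,\bs{u}_d$ under the reflection that exchanges $\bs{u}_{d+1}$ and $x$, and it is regular with $\Sigma=\{\bs{u}_{d+1}\}$. Let $\bs{X}$ run through the fields
\begin{align}
& (1-t)\bs{e}_a, && 1\le a\le d,\\
& x_a\bs{e}_{a'}-x_{a'}\bs{e}_a=x_a\bs{u}_{a'}-x_{a'}\bs{u}_a, && 1\le a<a'\le d,\\
& x_1\bs{e}_1+\cdots+x_d\bs{e}_d=\bs{u}_{d+1}-tx.
\end{align}
Their components in the frame are polynomials of degree at most $1$, and their Cartesian components are polynomials of degree at most $2$. By Lagrange's identity, every tangent field satisfies
\begin{equation}\label{eq:Lagrange}
\sum_{\bs{X}}(\bs{V}\cdot\bs{X})^2=\left[(1-t)^2+1-t^2\right]\abs{\bs{V}}^2=4\sin^2(\theta/2)\abs{\bs{V}}^2.
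\end{equation}

Let $p=\lfloor b/2\rfloor-2\ge b/7$. For $0\le k<p$, the function $q_k=\sin((k+\frac12)\theta)/\sin(\theta/2)$ is a polynomial of degree $k$ in $t$. The fields $q_kY\bs{X}$ with $\ell\le n+p+2$ have their labels and their degrees in $[\ell-p-2,\ell+p+2]$, so they form a system of width $b$. Those with larger $\ell$ are orthogonal to $P_{[1,n]}\HH$. On that space, Parseval's identity and Eq.~\eqref{eq:Lagrange} give $\norm{W\bs{V}}^2=\int\omega\abs{\bs{V}}^2$, where
\begin{equation}
\omega(\theta)=4\sum_{k=0}^{p-1}\sin^2\left((k+\tfrac12)\theta\right)=2p-\frac{\sin2p\theta}{\sin\theta}\le4p.
\end{equation}
For $\theta\le\pi/(2p)$, the sum is at least $cp^3\theta^2$. For larger $\theta$, either $\sin\theta\ge1/p$ or $\sin2p\theta\le0$, so $\omega\ge p$. By Eq.~\eqref{eq:Nikolskii}, at least half of $\norm{\bs{V}}^2$ comes from the region $\theta\ge c/n$. Hence
\begin{equation}
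cp\min(1,p^2/n^2)\norm{\bs{V}}^2\le\norm{W\bs{V}}^2\le4p\norm{\bs{V}}^2,
\end{equation}
which proves the bound.

\emph{Part 2.} Identify $\R^{d+1}$ with the quaternions or the octonions, and let $\bs{e}_a(x)$ be the product of the $a$th imaginary unit with $x$. This is a frame of linear fields. The basis members $Y\bs{e}_a$ therefore fit the windows $[\ell-2,\ell+2]$. Those with $\ell\le n+2$ form a system of width $4$ with $\norm{W\bs{V}}=\norm{\bs{V}}$ on $P_{[1,n]}\HH$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item The lower bounds need both sides of the equations to be banded. If the side of the data may be dense, then Eq.~\eqref{eq:connection} gives each unknown explicitly, and the system matrix is the identity. Our bounds concern the quantity estimated in Theorem~\ref{theorem:MS}. They are not lower bounds on the rounding error of every algorithm for the HHD.
\item Theorem~\ref{theorem:topology} also needs exactly $d$ components, each expanded separately. With the $d+1$ Cartesian components as data, the fields $Y\Pi\bs{u}_i$ give banded equations of condition number $1$ for $\alpha=0$ in every dimension. Spin-weighted harmonics avoid the bound by mixing the components.
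\item We have determined the best constant only for the basis $Z_{\ell,m}$. We do not know the best constant over all frames and bases on $\Sph^2$.
\end{enumerate}
\end{remark}

\end{document}
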